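\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=.9in]{geometry}
\usepackage{setspace,booktabs,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cells}{\mathcal{C}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bM}{\mathbf{M}}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{ctcondition}{Condition CT$(g,t)$}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\textbf{Sharp Identification of Treatment Effects in Staggered Adoption Designs with Interactive Fixed Effects}}
\author{Claude}
\date{Autonomous unpublished manuscript}

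\begin{document}

\maketitle

\begin{abstract}
\noindent This paper determines which causal effects can be learned from variation in treatment timing when the panel is short and untreated potential outcomes follow an interactive fixed effects model. Callaway and Tsyawo (2023) recover a group-time average treatment effect under two rank conditions. We drop both conditions and derive the sharp joint identified set of all group-time effects, for any adoption dates and any number of factors. Every weighted average of these effects is either point identified or unrestricted, and explicit linear equations in the weights decide which. With $R$ factors, $T\ge 2R+2$ periods, and adoption in every period, the linear combinations covered by the earlier theorem have codimension $R(2T-2R-1)$. For almost all parameter values, the identified ones have codimension $R(2R+1)$, however long the panel. We also show that covariates can replace comparison groups without an exclusion restriction. With discrete covariates or none, we give a closed-form estimator that does not use $R$ and attains a semiparametric efficiency bound, and confidence sets that remain valid under arbitrarily weak factors.
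\end{abstract}

\onehalfspacing

\section{Introduction}

Units that adopt a policy at different dates often differ in unobserved ways, and the importance of those differences may change over time. A standard way to allow for this is to model the outcome that unit $i$ would have in period $t$ without treatment as
\begin{align}\label{eq:intro}
Y_{it}(0)=\theta_t+\eta_i+\lambda_i'F_t+e_{it},
\end{align}
where $\lambda_i$ is a vector of $R$ unobserved characteristics and $F_t$ collects their effects in period $t$. Trends are then not parallel across adoption groups. With few periods, $\lambda_i$ cannot be estimated unit by unit, so most methods rely on instruments or restrict the serial correlation of $e_{it}$.

\citet{ct} showed that the adoption groups can serve as the instruments. Their Theorem 1 identifies $ATT(g,t)$, the average effect in period $t$ for units first treated in period $g$, under two rank conditions. The factors must move in all $R$ directions before period $g$, and the mean loadings of the groups still untreated in period $t$ must differ in all $R$ directions. This takes $R+1$ pre-treatment periods and $R+1$ comparison groups, so early adopters and late periods are discarded. Their Proposition 1 shows that the two conditions are needed to recover the auxiliary coefficients in their estimating equation. It leaves open what is needed to recover treatment effects.

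In this paper, we answer that question. A finite elimination procedure applied to pre-treatment means produces a number $r$ and, for each of $r$ factors, the first period in which it is visible and the last group that is exposed to it. Our main result, Theorem \ref{thm:main}, uses this output to describe the sharp joint identified set. The model is refuted if $R<r$, and no linear combination of effects is identified if $R>r$. If $R=r$, a weighted average of effects is identified if and only if its weights solve an explicit linear system. Otherwise its identified set is the real line.

The theorem contains that of \citet{ct} and extends it in three ways. First, the discarded effects depend on only a few unknowns, so many averages of them are identified. With eight periods, two factors, and adoption in every period, there are 28 group-time effects. The earlier theorem recovers 6 of them, whereas 18 independent linear combinations are identified for almost all parameter values. Second, a single effect can be identified when both rank conditions fail. Third, we allow for covariates, whose additional moment conditions \citet[Remark 3]{ct} note and leave for future work. A covariate with at least $R$ values reduces the number of comparison groups needed from $R+1$ to two for almost all parameter values, even if its own effect on the outcome is unrestricted.

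The theorem also shows what cannot be improved. Without covariates, the gain for single effects is confined to a null set of parameter values, although this set includes natural cases such as a factor that starts to move partway through the sample. The additional averages have weights that depend on the distribution of the data, and these weights need not be positive.

We then turn to estimation. Our estimator covers every identified average with smooth weights and does not take $R$ as an input. Where the estimator of \citet{ct} applies, ours has no larger asymptotic variance, and the ratio of the two variances can be arbitrarily large.

\subsubsection*{Related Work}

Interactive fixed effects models with a fixed number of periods are studied by \citet{als} and, for treatment effects, by \citet{ikm} and \citet{ck}. Two more recent papers are close to ours. \citet{as} work with the same group means as \citet{ct}. They show that a sequential synthetic difference-in-differences estimator, which does not use $R$, is equivalent to an oracle least squares estimator, with an efficiency guarantee for serially independent errors. They assume that late groups span the loadings and early periods span the factors. \citet{lr} allow for general missingness patterns, but they start from factors estimated within each group, which requires further assumptions. These papers give sufficient conditions for identification. We give necessary and sufficient conditions and leave serial dependence unrestricted.

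The paper is also related to work on causal matrix completion. \citet{adss} give span conditions that suffice to recover one entry, and \citet{bbk} estimate bilinear forms under full rank conditions on the observed blocks. \citet{liu} finds that the identified set is a point or the real line in a different model, in which the trend of one treated unit is an affine combination of control trends.

Our algebraic tools have a longer history. For a matrix with a missing triangle, \citet{kw} characterize uniqueness of the completion of minimal rank, and \citet{woerdeman} describes all such completions. When $R=r$ and there are no covariates, the algebra behind part (i) of Theorem \ref{thm:main} is a parametrization of that known set. The scalar version of our elimination is the Bruhat representation of \citet{ps}, and we borrow the words ``birth'' and ``death'' from the similar reduction in \citet{elz}. \citet{ktt} study recovery of single entries of generic matrices. Our contribution is the criterion for arbitrary weighted averages at every distribution, its sharpness in the causal model with or without covariates, and its consequences for estimation. The statistical arguments use the standard ideas of projecting on overidentifying restrictions \citep{chamberlain} and projecting a confidence region \citep{dufour}.

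\section{Identification}

\paragraph{Notation}

There are $n$ units and a fixed number $T$ of periods. Let $G_i$ be the period in which unit $i$ is first treated, with $G_i=\infty$ if it never is. The support of $G$ is $\G\subseteq\{2,\ldots,T,\infty\}$, and we assume that $\infty\in\G$. Write $\bar\G=\G\setminus\{\infty\}$ and $p_g=\Pr(G=g)$. A \emph{cell} is a pair $(g,t)$ with $g\in\G$ and $2\le t\le T$. It is \emph{untreated} if $t<g$ and \emph{treated} otherwise, and $\Cells$ is the set of treated cells. The potential outcomes are $Y_{it}(g)$ under adoption in period $g$ and $Y_{it}(0)$ under no adoption.

We allow for time-invariant covariates $Z_i$. The vector $X_i\in\Real^k$ is a known function of $Z_i$ that includes a constant. By \emph{no covariates} we mean that $Z$ is constant and $X=1$.

\begin{assumption}[Staggered Adoption and No Anticipation]\label{ass:design}
Treatment is absorbing, $Y_{it}=Y_{it}(G_i)$, and $Y_{it}=Y_{it}(0)$ whenever $t<G_i$.
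\end{assumption}

\begin{assumption}[Sampling]\label{ass:data}
The vectors $(Y_{i1},\ldots,Y_{iT},G_i,Z_i)$ are iid, the outcomes and $X$ have finite second moments, and $\E[XX'|G=\infty]$ is nonsingular.
\end{assumption}

\subsection{Parameters of Interest}

For $(g,t)\in\Cells$, let $ATT(g,t)=\E[Y_t(g)-Y_t(0)|G=g]$. We study the vector of all these effects and the linear combinations
\[
ATT^w=\sum_{(g,t)\in\Cells}w_{gt}\,ATT(g,t).
\]
The weights may depend on the distribution of the observed data, and we set $w_{gt}=0$ outside $\Cells$. Single effects, event studies, and the overall effect of \citet{cs} all have this form.

\subsection{Identifying Averages of Group-Time Treatment Effects}

\begin{assumption}[Interactive Fixed Effects]\label{ass:ife}
For nonrandom $\theta_t\in\Real^k$ and $F_t\in\Real^R$, and square integrable $\eta_i$, $\lambda_i$, and $e_{it}$,
\[
Y_{it}(0)=X_i'\theta_t+\eta_i+\lambda_i'F_t+e_{it},\qquad \E[e_t|\eta,\lambda,Z,G]=0.
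\]
\end{assumption}

With no covariates, Assumptions \ref{ass:design}--\ref{ass:ife} are the model of \citet{ct}. With $X=(1,Z')'$, they are the first model in their Remark 3. We absorb $\lambda_i'F_1$ into $\eta_i$, so that $F_1=0$ from now on. In the model with no covariates, their Theorem 1 identifies $ATT(g,t)$ under the following condition.

\begin{ctcondition}
The vectors $F_2,\ldots,F_{g-1}$ span $\Real^R$, and so do the vectors $\E[\lambda|G=g']-\E[\lambda|G=\infty]$ with $g'>t$.
\end{ctcondition}

We do not impose this condition. Let $\Theta_R\subseteq\Real^{\Cells}$ be the identified set. It consists of the vectors of effects generated by models that satisfy Assumptions \ref{ass:design}--\ref{ass:ife} and reproduce the entire distribution of the observed data.

\subsubsection{Baseline Case with One Factor}\label{sec:baseline}

Consider the leading example of \citet{ct}, with $T=4$, $\G=\{3,4,\infty\}$, $R=1$, and no covariates. Put
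\[
D_{gt}=\E[Y_t-Y_1|G=g]-\E[Y_t-Y_1|G=\infty],\qquad L_g=\E[\lambda|G=g]-\E[\lambda|G=\infty].
\]
The untreated cells give $D_{32}=L_3F_2$, $D_{42}=L_4F_2$, and $D_{43}=L_4F_3$. In the treated cells, $ATT(g,t)=D_{gt}-L_gF_t$.

Suppose first that $D_{42}\ne0$, which is Condition CT$(3,3)$. Scaling the factor so that $F_2=1$, we obtain
\[
ATT(3,3)=D_{33}-\frac{D_{32}D_{43}}{D_{42}},\quad ATT(3,4)=D_{34}-D_{32}F_4,\quad ATT(4,4)=D_{44}-D_{42}F_4.
\]
The first formula is the known one. The other two effects depend on the same unknown $F_4$, which can be cancelled. If $D_{32}\neq D_{42}$ and $\omega=D_{42}/(D_{42}-D_{32})$, then
\[
\omega ATT(3,4)+(1-\omega)ATT(4,4)=\omega D_{34}+(1-\omega)D_{44}.
\]
An average effect in period 4 is therefore identified from a single comparison group. Both weights are positive when the pre-treatment trend of the never-treated group lies strictly between those of the other two.

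Suppose next that $D_{42}=0$ and $D_{32}\ne0$. Then $F_2\ne0$ and $L_4=0$, so $ATT(4,4)=D_{44}$, although Condition CT fails in every cell. Finally, suppose that all three untreated contrasts are zero. The factor might first move in period 4, or it might first move in period 3 and affect only group 3. In this case none of the effects is identified.

\subsubsection{General Case}\label{sec:general}

Let $\pi_t$ be the coefficient in the population regression of $Y_t-Y_1$ on $X$ in the never-treated group, and define
\[
U_t=Y_t-Y_1-X'\pi_t,\qquad D_{gt}=\E[U_t|Z,G=g].
\]
For $g\in\bar\G$, let $H_g$ be the space of functions of $Z$ that are square integrable given $G=g$. Let $H_\infty$ be the space of such functions for $G=\infty$ that are orthogonal to $X$ in that group. Then $D_{gt}\in H_g$. A bar denotes the mean within the group, as in $\bar D_{gt}=\E[U_t|G=g]$. With no covariates, $D_{gt}$ is the number defined in Section \ref{sec:baseline}, $H_\infty=\{0\}$, and bars can be ignored.

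A \emph{representation of order $R$} is a collection of $L_g\in H_g^R$ and $F_t\in\Real^R$ such that $D_{gt}=L_g'F_t$ in every untreated cell. A \emph{rotation} replaces it by $(Q'L_g,Q^{-1}F_t)$ for a nonsingular matrix $Q$. The first lemma shows that nothing in the distribution of the data beyond the $D_{gt}$ helps with identification.

\begin{lemma}\label{lem:reduction}
Under Assumption \ref{ass:data}, $\Theta_R$ is the set of vectors $(\bar D_{gt}-\bar L_g'F_t)_{(g,t)\in\Cells}$ obtained from representations of order $R$. The representation that corresponds to a given model consists of its factors and
\begin{align}\label{eq:L}
L_g=\E[\lambda|Z,G=g]-\Pi'X,\qquad \Pi=\E[XX'|G=\infty]^{-1}\E[X\lambda'|G=\infty].
\end{align}
\end{lemma}

We now construct one representation from the data. Start from the array $D^{(1)}=D$, restricted to the untreated cells. As long as $D^{(j)}$ is not zero, carry out the following step.
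\begin{enumerate}
\item Let $b_j$ be the first period in which $D^{(j)}$ has a nonzero entry. Let $d_j>b_j$ be the last group with a nonzero entry in that period.
\item Choose a linear functional $\varphi_j$ on $H_{d_j}$ with $\varphi_j(D^{(j)}_{d_jb_j})=1$. With no covariates, $\varphi_j$ is division by $D^{(j)}_{d_jb_j}$.
\item Set
\[
\ell_{gj}=\begin{cases}D^{(j)}_{gb_j}&g>b_j\\0&g\le b_j\end{cases},\qquad
f_{tj}=\begin{cases}\varphi_j(D^{(j)}_{d_jt})&t<d_j\\0&t\ge d_j\end{cases},\qquad
D^{(j+1)}_{gt}=D^{(j)}_{gt}-\ell_{gj}f_{tj}.
\]
\end{enumerate}
Since $f_{tj}=0$ for $t<b_j$ and $f_{b_jj}=1$, the array $D^{(j+1)}$ vanishes in all periods up to $b_j$. Hence $b_1<b_2<\cdots$, and the procedure stops after some number $r\le T-1$ of steps. We call $b_j$ the \emph{birth} and $d_j$ the \emph{death} of factor $j$. The factor first moves in period $b_j$, and from period $d_j$ on no untreated group is exposed to it. The resulting imputation is
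\[
ATT^\circ(g,t)=\bar D_{gt}-\sum_{j=1}^r\bar\ell_{gj}f_{tj}.
\]
The results below hold for any choice of the $\varphi_j$.

We say that a model has a \emph{hidden factor} if, after some rotation of its representation, there is a coordinate $j$ with $L_{gj}F_{tj}=0$ in every untreated cell. Such a factor has no effect on the observed contrasts until the groups exposed to it have been treated.

\begin{proposition}\label{prop:rank}
Under Assumptions \ref{ass:design}--\ref{ass:ife},
\begin{enumerate}[(1)]
\item $r\le R$, with equality if and only if the model has no hidden factor;
\item with no covariates, Condition CT$(g,t)$ holds in a treated cell if and only if $r=R$ and $b_j<g\le t<d_j$ for every $j$.
\end{enumerate}
\end{proposition}

Thus $R=r$ asks only that each factor be visible somewhere, while Condition CT$(g,t)$ asks that all factors be visible in one block of cells. We can now state the main result.

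\begin{theorem}\label{thm:main}
Let the observed data satisfy Assumption \ref{ass:data}.
\begin{enumerate}[(i)]
\item If $R<r$, then $\Theta_R$ is empty. If $R\ge r$, then $\Theta_R$ consists exactly of the vectors with entries
\begin{align}\label{eq:set}
\bar D_{gt}-\sum_{j=1}^r(\bar\ell_{gj}+x_{gj})(f_{tj}+y_{tj})-N_{gt},\qquad (g,t)\in\Cells.
\end{align}
Here $x_{gj}$ is an arbitrary real number for $g\le b_j$ and zero otherwise, and $y_{tj}$ is an arbitrary real number for $t\ge d_j$ and zero otherwise. The matrix $N$ is any real matrix indexed by $\bar\G\times\{2,\ldots,T\}$ that has rank at most $R-r$ and vanishes in the untreated cells.

\item If $R=r$, then $ATT^w$ is point identified if and only if, for every $j=1,\ldots,r$,
\begin{align}
w_{gt}&=0&&\text{for all $g\le b_j$ and $t\ge d_j$,}\tag{W1}\label{W1}\\
\textstyle\sum_t w_{gt}f_{tj}&=0&&\text{for all $g\le b_j$,}\tag{W2}\label{W2}\\
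\textstyle\sum_g w_{gt}\bar\ell_{gj}&=0&&\text{for all $t\ge d_j$.}\tag{W3}\label{W3}
\end{align}
In that case $ATT^w=\sum_{(g,t)\in\Cells}w_{gt}ATT^\circ(g,t)$. Otherwise its identified set is $\Real$.

\item If $R>r$, then the identified set of $ATT^w$ is $\Real$ for every $w\ne0$.
\end{enumerate}
\end{theorem}

The unknown $x_{gj}$ is the loading of a group that is already treated when factor $j$ is born. The unknown $y_{tj}$ is the value of that factor after its death. Conditions \eqref{W2} and \eqref{W3} cancel these unknowns, and \eqref{W1} excludes the cells in which they multiply each other. Placing all weight on one cell gives the following criterion.

\begin{corollary}\label{cor:cell}
If $R=r$, then $ATT(g,t)$ is point identified if and only if each $j$ satisfies at least one of the following:
\[
\text{(a) } b_j<g \text{ and } t<d_j;\qquad \text{(b) } b_j<g \text{ and } \bar\ell_{gj}=0;\qquad \text{(c) } t<d_j \text{ and } f_{tj}=0.
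\]
\end{corollary}

By Proposition \ref{prop:rank}, the theorem of \citet{ct} is the case in which there are no covariates and every $j$ satisfies (a). The next corollary measures how much more is identified under their own assumptions. From here on, ``almost every'' refers to Lebesgue measure on the factors and the values of $\E[\lambda|Z,G]$, with the distribution of $(G,Z)$ held fixed.

\begin{corollary}\label{cor:dimension}
Let Assumptions \ref{ass:design}--\ref{ass:ife} hold with no covariates, and define the set of treated cells
\[
S=\bigcup_{j=1}^r\Big(\{(g,t):g\le b_j,\ t\ge d_j\}\cup\{(g,b_j):g\le b_j\}\cup\{(d_j,t):t\ge d_j\}\Big).
\]
\begin{enumerate}[(i)]
\item Suppose that Condition CT holds in at least one treated cell. Then every choice of weights on $\Cells\setminus S$ has exactly one extension to $\Cells$ for which $ATT^w$ is point identified. The identified linear combinations therefore form a space of dimension $|\Cells|-|S|$.
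\item Suppose that $\G=\{2,\ldots,T,\infty\}$ and $T\ge2R+2$. For almost every parameter value, part (i) applies and $|S|=R(2R+1)$, while Condition CT fails in $R(2T-2R-1)$ treated cells.
\end{enumerate}
\end{corollary}

The last corollary gives the exact number of comparison groups needed when a discrete covariate is available.

\begin{corollary}\label{cor:covariates}
Let Assumptions \ref{ass:design}--\ref{ass:ife} hold, and suppose that $Z$ takes $q$ values in each group. For almost every parameter value, $ATT(g,t)$ is point identified if and only if
\[
g\ge R+2\qquad\text{and}\qquad |\{g'\in\G:g'>t\}|\ge\frac{R+k}{q}.
\]
\end{corollary}

For $q=k=1$, this is the range of cells in \citet{ct}. If $k=q$, so that every value of the covariate has its own unrestricted time path, two comparison groups suffice once $q\ge R$. If $q\ge R+k$, the never-treated group suffices by itself, as with the exclusion restrictions of \citet{ck}.

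\subsection{Additional Discussion}

\begin{remark}[The Number of Factors]
A researcher who rules out hidden factors need not specify $R$. Proposition \ref{prop:rank} identifies it as $r$, and Theorem \ref{thm:main}(ii) applies. By part (iii), nothing is identified if even one hidden factor is allowed. An upper bound on the number of factors that exceeds $r$ is therefore uninformative here, in contrast with the long panels of \citet{mw}. This does not mean that an estimator with surplus factors must be inconsistent when those factors are absent. It means that their absence is an assumption which the data cannot verify.
\end{remark}

\begin{remark}[Nonnegative Weights]
Conditions \eqref{W1}--\eqref{W3} are linear, so a linear program decides whether a convex average over a given set of cells is identified. The last period has a simple answer when $R=r\ge1$ and there are no covariates. Every $d_j$ is then at most $T$, so \eqref{W1} excludes the groups $g\le b_r$. For the other groups, $\ell_g$ equals $L_g$ up to a common rotation (Lemma \ref{lem:rotation} below), and \eqref{W3} becomes $\sum_gw_{gT}L_g=0$. Hence some convex average of the $ATT(g,T)$ is identified if and only if $\E[\lambda|G=\infty]$ lies in the convex hull of $\{\E[\lambda|G=g]:b_r<g\le T\}$. In effect, the treated groups form a synthetic control for the never-treated group.
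\end{remark}

\subsection{Estimation}

For estimation we restrict attention to discrete covariates, which includes the case of no covariates.

\begin{assumption}\label{ass:est}
$Z$ has finite support, and $\mathrm{Var}\big((Y_2-Y_1,\ldots,Y_T-Y_1)'\,|\,G,Z\big)$ is positive definite at every support point of $(G,Z)$.
\end{assumption}

We first write $D$ as a matrix of numbers. For each $g\in\bar\G$, fix a basis of the functions on the support of $Z$ in group $g$, with the constant function $1$ among its elements. For $g=\infty$, fix functions that complete the components of $X$ to a basis. Each of these functions $\zeta$ defines a row $a=(g,\zeta)$, and we write $g(a)=g$. Order the rows so that $g(a)$ is nondecreasing, and put
\[
\bD_{at}=\E[\zeta(Z)U_t|G=g].
\]
These numbers are coordinates for $D_{gt}\in H_g$, and row $(g,1)$ contains the $\bar D_{gt}$. An entry $(a,t)$ is untreated if $t<g(a)$. We stack matrices into vectors where convenient. The sample analogue $\widehat\bD$ is asymptotically linear with influence function
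\[
\psi_{at}=\frac{\ind{G=g}}{p_g}\big(\zeta(Z)U_t-\bD_{at}\big)-\frac{\ind{G=\infty}}{p_\infty}\E[\zeta(Z)X'|G=g]\,\E[XX'|G=\infty]^{-1}XU_t.
\]
Let $\Sigma=\E[\psi\psi']$, and let $\widehat\Sigma$ be its plug-in estimate. The estimator has three steps.

\emph{Step 1: select pivots.} Take $\tau_n\to0$ with $\sqrt n\tau_n\to\infty$. Start with the residual $V=\widehat\bD$ on the untreated entries. At stage $j$, let $b_j$ be the first column containing an entry with $|V_{at}|>\tau_n$, let $a_j$ be the last row with such an entry in that column, and set $d_j=g(a_j)$. Define
\begin{align}\label{eq:hook}
\ell_{aj}=V_{ab_j}\ \text{ if $g(a)>b_j$ and $a\le a_j$},\qquad f_{tj}=V_{a_jt}/V_{a_jb_j}\ \text{ if $b_j\le t<d_j$},
\end{align}
with both equal to zero elsewhere. Subtract $\ell_{aj}f_{tj}$ from $V_{at}$, and repeat until no entry exceeds $\tau_n$ in absolute value. We call the pairs $(a_j,b_j)$ \emph{pivots}. Applied to $\bD$ with threshold zero, this is the procedure of Section \ref{sec:general} with $\varphi_j$ proportional to coordinate $a_j$, and it defines the population pivots.

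\emph{Step 2: impose the restrictions.} With the pivots held fixed, the recursion \eqref{eq:hook} makes $\ell$, $f$, and the final residual rational functions of the input matrix. Let $\rho(\cdot)$ list the final residuals in those untreated entries that are never read in \eqref{eq:hook}. Let $J$ and $\widehat J$ be its Jacobians at $\bD$ and $\widehat\bD$. Put
\[
\widetilde\bD=\widehat\bD-\widehat\Sigma\widehat J'(\widehat J\widehat\Sigma\widehat J')^{-1}\rho(\widehat\bD).
\]
If $\rho$ has no entries, all terms involving $J$ are omitted, here and below.

\emph{Step 3: aggregate.} Let $p=(p_g)_{g\in\G}$. For given pivots, let the weights be known functions of $(\bD,p)$ that are continuously differentiable near the truth. This covers fixed weights, group shares, and their extensions in Corollary \ref{cor:dimension}. Write $h(\bD,p)=\sum_{\Cells}w_{gt}ATT^\circ(g,t)$, and set $\widehat{ATT}^w=h(\widetilde\bD,\hat p)$.

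Let $h_{\bD}$ and $h_p$ be the gradients of $h$ at the truth, and define
\[
\xi=h_{\bD}'\big(I-\Sigma J'(J\Sigma J')^{-1}J\big)\psi+h_p'\big(\ind{G=g}-p_g\big)_{g\in\G}.
\]
Let $\mathcal P$ be the set of distributions that satisfy Assumptions \ref{ass:data} and \ref{ass:est} and have the same support of $(G,Z)$ and the same population pivots as the true one.

\begin{theorem}[Asymptotic Normality and Efficiency]\label{thm:est}
Suppose that Assumptions \ref{ass:design}--\ref{ass:est} hold, there is no hidden factor, and the weights satisfy \eqref{W1}--\eqref{W3} at the true distribution. Then:
\begin{enumerate}[(i)]
\item with probability approaching one, Step 1 selects the population pivots, and so it recovers $R$;
\item $\sqrt n\big(\widehat{ATT}^w-ATT^w\big)=n^{-1/2}\sum_{i=1}^n\xi_i+o_p(1)\xrightarrow{d}\mathcal N(0,\E[\xi^2])$;
\item $\E[\xi^2]$ is the semiparametric efficiency bound for $h(\bD,p)$ in $\mathcal P$;
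\item with no covariates and under Condition CT$(g,t)$, the asymptotic variance for $ATT(g,t)$ is at most that of the estimator of \citet{ct}, for any admissible choice of their matrices $\mathbf\Omega$ and $\mathbf W$.
\end{enumerate}
\end{theorem}

In the setting of Corollary \ref{cor:dimension}(ii), the proof of that corollary shows that every nearby matrix compatible with $R$ factors has the same pivots. The bound in (iii) is then the bound for the whole $R$-factor model.

Theorem \ref{thm:est} is a pointwise result. As with any consistent model selection, the approximation is not uniform when a pivot is close to zero \citep{lp}. We therefore also give a confidence set that involves no selection. Fix $R$ and $B\in(0,\infty]$. For a matrix $\bD^*$, consider all matrices $\bM$ of rank at most $R$ that agree with $\bD^*$ in the untreated entries and whose entries are at most $B$ in absolute value. Let $\Theta_{R,B}(\bD^*)$ be the set of resulting vectors $\big((\bD^*-\bM)_{(g,1),t}\big)_{(g,t)\in\Cells}$. By Lemma \ref{lem:reduction}, $\Theta_{R,\infty}(\bD)=\Theta_R$. A finite $B$ is a bound on mean untreated contrasts. For example, $B=2$ is valid for outcomes in $[0,1]$ with no covariates. Let $c_\alpha$ be the $1-\alpha$ quantile of the chi-squared distribution with $\dim\psi$ degrees of freedom, and define
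\[
\widehat\Theta=\bigcup\Big\{\Theta_{R,B}(\bD^*):\ n(\widehat\bD-\bD^*)'\widehat\Sigma^{-1}(\widehat\bD-\bD^*)\le c_\alpha\Big\}.
\]

\begin{theorem}[Inference with Weak Factors]\label{thm:robust}
Suppose that Assumptions \ref{ass:data} and \ref{ass:est} hold.
\begin{enumerate}[(i)]
\item Fix $c>0$ and the support of $(G,Z)$. Let $\mathcal Q$ be the class of distributions for which each support point has probability at least $c$, $\max_t\E[Y_t^4]\le1/c$, and the matrices in Assumption \ref{ass:est} have eigenvalues at least $c$. Then
\[
\liminf_{n\to\infty}\ \inf_{\mathcal Q}\ \Pr\big(\Theta_{R,B}(\bD)\subseteq\widehat\Theta\big)\ge1-\alpha.
\]
\item At any fixed distribution with $r=R$, and for any $B<\infty$,
\[
\sup_{A\in\widehat\Theta}\mathrm{dist}(A,\Theta_R)=O_p(n^{-1/2}),
\]
where the supremum over the empty set is zero.
\end{enumerate}
\end{theorem}

Part (i) places no restriction on the strength of the factors. By part (ii), projecting $\widehat\Theta$ on fixed weights gives a (typically conservative) interval of length $O_p(n^{-1/2})$ whenever $ATT^w$ is point identified, even if the rank conditions fail. The bound $B$ cannot be dropped in general. In the second case of Section \ref{sec:baseline}, $ATT(4,4)$ is identified, but an arbitrarily small change in $D_{42}$ makes it unrestricted.

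\section{Examples}

This section illustrates the results with exact calculations. We do not report Monte Carlo evidence. Table \ref{tab:count} evaluates Corollary \ref{cor:dimension} for several designs.

\begin{table}[ht]
\centering
\caption{Number of Linearly Independent Identified Effects}\label{tab:count}
\begin{tabular}{ccccc}
\toprule
$T$&$R$&Treated cells&Condition CT&Theorem \ref{thm:main}\\
\midrule
8&1&28&15&25\\
8&2&28&6&18\\
8&3&28&1&7\\
12&3&66&15&45\\
\bottomrule
\end{tabular}

\smallskip
{\small\textit{Notes:} $\G=\{2,\ldots,T,\infty\}$ and there are no covariates. The counts hold for almost every parameter value.}
\end{table}

Our second example has an identified effect although both rank conditions fail. Let $T=6$, $\G=\{3,4,5,6,\infty\}$, and $R=3$, with no covariates and
\[
(L_3\ L_4\ L_5\ L_6)=\begin{pmatrix}1&0&0&0\\1&1&1&0\\1&1&1&1\end{pmatrix},\qquad
(F_2\ \cdots\ F_6)=\begin{pmatrix}1&1&1&1&1\\0&1&2&3&4\\0&0&0&1&1\end{pmatrix}.
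\]
The nonzero untreated contrasts are $D_{32}=D_{43}=D_{53}=D_{65}=1$ and $D_{54}=2$. The pairs $(b_j,d_j)$ are $(2,3)$, $(3,5)$, and $(5,6)$, so $r=3$. Condition CT holds in no cell, and cell $(4,4)$ has too few pre-treatment periods and too few comparison groups. In that cell, however, the three factors satisfy (b), (a), and (c) of Corollary \ref{cor:cell}, respectively. Hence $ATT(4,4)=D_{44}-2$. Difference-in-differences against the never-treated group would give $D_{44}-1$.

The last example concerns precision. Let $T=5$, $\G=\{3,4,5,\infty\}$, and $R=1$, with no covariates. Take $(L_3,L_4,L_5)=(1,1,\varepsilon)$ and $(F_2,F_3,F_4)=(\varepsilon,1,1)$, and hold $\Sigma$ fixed. The estimator of $ATT(3,4)$ in \citet{ct} is the sample analogue of $D_{34}-D_{32}D_{54}/D_{52}$. Its derivative with respect to $D_{52}$ is $\varepsilon^{-2}$, so its asymptotic variance is at least a constant times $\varepsilon^{-4}$. The expression
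\[
D_{34}-\frac{D_{32}D_{43}D_{54}}{D_{42}D_{53}}
\]
also equals $ATT(3,4)$ on $\mathcal P$ near the truth, and its gradient is $O(\varepsilon^{-1})$. By the argument for Theorem \ref{thm:est}(iv), our estimator has asymptotic variance $O(\varepsilon^{-2})$. The ratio of the variances thus diverges as $\varepsilon\to0$. The gain comes from group 4, which is treated in period 4 but informative about earlier periods. The sequential estimator of \citet{as} draws on such groups as well.

\section{Conclusion}

We have characterized what staggered adoption reveals about average treatment effects in a short panel with interactive fixed effects. Once hidden factors are excluded, the only unknowns are the loadings of groups treated by the time a factor is born and the values of a factor after its death. An average of effects is identified exactly when its weights cancel these unknowns. Early adopters and late periods therefore remain useful even when their individual effects cannot be recovered. We have not treated estimation with continuous covariates, and our efficient estimator and our uniformly valid confidence set are separate procedures.

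\appendix

\section{Theoretical Results}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:reduction}}]
Take a model that satisfies the assumptions. Regressing $Y_t-Y_1$ on $X$ in the never-treated group gives $\pi_t=\theta_t-\theta_1+\Pi F_t$. With $L_g$ as in \eqref{eq:L}, it follows that
\[
\E[Y_t(0)-Y_1-X'\pi_t|Z,G=g]=L_g'F_t
\]
in every cell. Also $L_\infty$ is orthogonal to $X$, so $L_g\in H_g^R$ for all $g$. In an untreated cell the left side is $D_{gt}$, so $(L,F)$ is a representation. In a treated cell, subtracting from $D_{gt}$ and averaging over $Z$ gives $ATT(g,t)=\bar D_{gt}-\bar L_g'F_t$.

Conversely, take a representation $(L,F)$. On the probability space of the observed data, define
\[
\lambda=L_G(Z),\qquad \eta=\E[Y_1|Z,G],\qquad e_t=Y_t-\E[Y_t|Z,G].
\]
Set $\theta_1=0$, $F_1=0$, and $\theta_t=\pi_t$ for $t\ge2$, and let $Y_t(0)=X'\theta_t+\eta+\lambda'F_t+e_t$. Since $\eta$ and $\lambda$ are functions of $(Z,G)$, Assumption \ref{ass:ife} holds. Moreover $Y_1(0)=Y_1$, and for $t\ge2$,
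\[
Y_t-Y_t(0)=D_{Gt}(Z)-L_G(Z)'F_t,
\]
which is zero for $t<G$. Put $Y_t(g)=Y_t$ for $t\ge g$ and $Y_t(g)=Y_t(0)$ for $t<g$. This model satisfies Assumption \ref{ass:design}, reproduces the observed data, and has the required effects.
\end{proof}

The proof of Theorem \ref{thm:main} uses two more lemmas. The first records properties of the elimination.

\begin{lemma}\label{lem:facts}
In every untreated cell, $D_{gt}=\sum_{j=1}^r\ell_{gj}f_{tj}$. In addition, for each $j\le r$:
\begin{enumerate}[(a)]
\item $f_{tj}=0$ for $t<b_j$, $f_{b_jj}=1$, and $\ell_{gj}=0$ for $g>d_j$;
\item $\varphi_j(\ell_{d_jj})=1$, and $\varphi_j(\ell_{d_jm})=0$ for $m>j$;
\item if $u_g\in H_g$ and $v_t\in\Real$ satisfy $u_g=\ell_{gj}$ for $g>b_j$ and $v_t=f_{tj}$ for $t<d_j$, then $u_gv_t=\ell_{gj}f_{tj}$ in every untreated cell.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim says that $D^{(r+1)}=0$. Part (a) and the first half of (b) follow from the choices of $b_j$, $d_j$, and $\varphi_j$.

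For $t<d_j$, we have $\varphi_j(D^{(j+1)}_{d_jt})=f_{tj}-f_{tj}=0$. Each later step subtracts from the entries of group $d_j$ multiples of $\ell_{d_jm}$, which is either zero or one of that group's current entries. By induction, these entries remain in the kernel of $\varphi_j$. This proves (b).

For (c), let $t<g$. If $g\le b_j$, then $t<b_j<d_j$, so $v_t=f_{tj}=0$. If $t\ge d_j$, then $g>d_j>b_j$, so $u_g=\ell_{gj}=0$. In the remaining case, $u_g=\ell_{gj}$ and $v_t=f_{tj}$.
\end{proof}

\begin{lemma}\label{lem:rotation}
If a representation of order $R$ exists, then $R\ge r$. Every such representation can be rotated so that
\[
L_{gj}=\ell_{gj}\ \text{ for } g>b_j,\qquad F_{tj}=f_{tj}\ \text{ for } t<d_j,\qquad j=1,\ldots,r,
\]
and $\sum_{j>r}L_{gj}F_{tj}=0$ in every untreated cell.
\end{lemma}

\begin{proof}
We argue by induction. Let $j\le r$. Suppose that the first $j-1$ coordinates have the stated form, and that the remaining coordinates $(\tilde L,\tilde F)$ satisfy $\tilde L_g'\tilde F_t=D^{(j)}_{gt}$ in the untreated cells. This is true for $j=1$. Since $D^{(j)}\ne0$, at least one coordinate remains.

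Put $v=\tilde F_{b_j}$ and $u=\varphi_j(\tilde L_{d_j})$, where $\varphi_j$ acts on each component. Then $u'v=\varphi_j(D^{(j)}_{d_jb_j})=1$. Let $Q$ have $v$ as its first column and a basis of $u^\perp$ as its other columns. Then $Q$ is nonsingular, and the first row of $Q^{-1}$ is $u'$. After rotating $(\tilde L,\tilde F)$ by $Q$, its first coordinates satisfy
\[
v'\tilde L_g=D^{(j)}_{gb_j}=\ell_{gj}\quad(g>b_j),\qquad u'\tilde F_t=\varphi_j(D^{(j)}_{d_jt})=f_{tj}\quad(t<d_j).
\]
By Lemma \ref{lem:facts}(c), their product is $\ell_{gj}f_{tj}$ in every untreated cell. The other coordinates therefore represent $D^{(j+1)}$, which completes the induction. The last claim follows from $D^{(r+1)}=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
(i) By Lemmas \ref{lem:reduction} and \ref{lem:rotation}, $\Theta_R$ is empty for $R<r$. Let $R\ge r$, take a representation, and rotate it as in Lemma \ref{lem:rotation}. The rotation does not change $\bar L_g'F_t$. The effects then have the form \eqref{eq:set} with
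\[
x_{gj}=\bar L_{gj}-\bar\ell_{gj},\qquad y_{tj}=F_{tj}-f_{tj},\qquad N_{gt}=\sum_{j>r}\bar L_{gj}F_{tj},
\]
and these satisfy the stated restrictions.

Conversely, take admissible $x$, $y$, and $N$. For $j\le r$, put $L_{gj}=\ell_{gj}+x_{gj}$ and $F_{tj}=f_{tj}+y_{tj}$. Note that $x_{\infty j}=0$, so $L_{gj}\in H_g$ for all $g$. Factor $N$ as $N_{gt}=\sum_{j=r+1}^RL_{gj}F_{tj}$ with constants $L_{gj}$, and put $L_{\infty j}=0$ for $j>r$. By Lemma \ref{lem:facts}(c), $L_g'F_t=\sum_{j\le r}\ell_{gj}f_{tj}=D_{gt}$ in the untreated cells. So $(L,F)$ is a representation, and \eqref{eq:set} belongs to $\Theta_R$ by Lemma \ref{lem:reduction}.

(ii) Here $N=0$. By (i), the identified set of $ATT^w$ is the range of
\[
\sum_{\Cells}w_{gt}ATT^\circ(g,t)-\sum_{j=1}^r\Bigg[\sum_{g\le b_j}\sum_{t\ge d_j}w_{gt}\,x_{gj}y_{tj}+\sum_{g\le b_j}x_{gj}\sum_tw_{gt}f_{tj}+\sum_{t\ge d_j}y_{tj}\sum_gw_{gt}\bar\ell_{gj}\Bigg].
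\]
This is a polynomial in unrestricted real variables, and the monomials $x_{gj}y_{tj}$, $x_{gj}$, and $y_{tj}$ are all distinct. It is constant if and only if all their coefficients vanish, which is \eqref{W1}--\eqref{W3}. It is also affine in each variable separately. If it is not constant, its slope in some variable is nonzero at some value of the others, and varying that variable gives every real number.

(iii) Choose a cell with $w_{gt}\ne0$. Take $x=y=0$, and let $N$ have an arbitrary value in that cell and zeros elsewhere. Its rank is at most $1\le R-r$.
\end{proof}

We now turn to estimation.

\begin{lemma}\label{lem:smooth}
Under Assumptions \ref{ass:data} and \ref{ass:est}, $\E[\psi|G]=0$ and $\Sigma$ is positive definite. For the population pivots, $J$ has full row rank, and a matrix $\bD^*$ near $\bD$ has these pivots if and only if $\rho(\bD^*)=0$.
\end{lemma}

\begin{proof}
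The first claim follows from the formula for $\psi$ and $\E[XU_t|G=\infty]=0$. Suppose that $\gamma'\psi=0$ almost surely. Given $(G,Z)$, this variable is affine in the differences $Y_t-Y_1$, so by Assumption \ref{ass:est} each of their coefficients is zero. On $\{G=g\}$ with $g<\infty$, the coefficient of $Y_t-Y_1$ is $p_g^{-1}\sum_\zeta\gamma_{(g,\zeta),t}\zeta(Z)$. Hence $\gamma$ vanishes on these rows. On $\{G=\infty\}$, the coefficient is $p_\infty^{-1}\sum_\zeta\gamma_{(\infty,\zeta),t}\zeta(Z)$ plus a linear function of $X$. Hence $\gamma$ vanishes on the remaining rows, and $\Sigma$ is positive definite.

Let $K_j$ be the set of entries read at stage $j$ of \eqref{eq:hook}, and let $K=\bigcup_jK_j$. For any input near $\bD$, the residual vanishes on $K_j$ just after stage $j$. A later stage $m$ preserves this. Indeed, $f_{b_jm}=0$, and $\ell_{a_jm}$ is either zero by definition or a residual in $K_j$. So the final residual vanishes on $K$. By induction on $j$, the $\ell_{aj}$ and $f_{tj}$ depend only on the input entries in $K$. The derivative of $\rho$ with respect to the untreated entries outside $K$ is therefore the identity, and $J$ has full row rank.

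If $\bD^*$ has the population pivots, then its final residual is zero. Conversely, let $\bD^*$ be near $\bD$ with $\rho(\bD^*)=0$. Its final residual is zero, so its residual at the start of stage $j$ equals $\sum_{m\ge j}\ell_{am}f_{tm}$. This vanishes before column $b_j$, and in that column it vanishes after row $a_j$. By continuity it is nonzero at $(a_j,b_j)$. Hence $\bD^*$ has the same pivots.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:est}}]
(i) Suppose that the first $j-1$ pivots are selected correctly. The sample residual at stage $j$ is then a smooth function of $\widehat\bD$, so it differs from the population residual by $O_p(n^{-1/2})$. With probability approaching one, its entries above $\tau_n$ in absolute value are exactly the nonzero population entries. Thus pivot $j$ is correct if $j\le r$, and the procedure stops if $j=r+1$. Finally, $r=R$ by Proposition \ref{prop:rank}, which is proved in Appendix \ref{app:rank}.

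(ii) By (i), we may hold the pivots fixed. Since $\rho(\bD)=0$, $\widehat\Sigma\to_p\Sigma$, and $J\Sigma J'$ is nonsingular,
\[
\widetilde\bD-\bD=\big(I-\Sigma J'(J\Sigma J')^{-1}J\big)(\widehat\bD-\bD)+o_p(n^{-1/2}).
\]
By Theorem \ref{thm:main}, $h(\bD,p)=ATT^w$. The delta method and the central limit theorem give the claim.

(iii) Let $\mathcal S$ be the space of square integrable, mean zero functions $s$ of the data with $J\E[\psi s]=0$. Along a regular path in $\mathcal P$ with score $s$ and bounded second moments, $\bD$ has derivative $\E[\psi s]$. Since $\rho=0$ along the path, $s\in\mathcal S$.

For the converse, truncate and center $J\psi$ to obtain a bounded, mean zero vector $v$ for which $J\E[\psi v']$ is nonsingular. For bounded $s\in\mathcal S$, consider the densities $1+\epsilon s+\beta'v$ with respect to the true distribution. The implicit function theorem gives $\beta(\epsilon)=o(\epsilon)$ for which $\rho=0$. By Lemma \ref{lem:smooth}, this is a path in $\mathcal P$ with score $s$. Bounded functions are dense in $\mathcal S$. Indeed, if bounded, mean zero $s_m$ converge to $s\in\mathcal S$, then so do the elements $s_m-v'(J\E[\psi v'])^{-1}J\E[\psi s_m]$ of $\mathcal S$. Hence $\mathcal S$ is the tangent space.

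The derivative of $h$ along a path with score $s\in\mathcal S$ is $\E[\xi s]$, because the term of $\xi$ involving $J\psi$ is orthogonal to $s$. Using $\E[\psi|G]=0$, we also have
\[
J\E[\psi\xi]=J\big(\Sigma-\Sigma J'(J\Sigma J')^{-1}J\Sigma\big)h_{\bD}=0.
\]
So $\xi$ is a gradient that lies in the tangent space. It is therefore the efficient influence function, and its variance is the efficiency bound \citep[Section 25.3]{vdv}.

(iv) The estimator of \citet{ct} is the prediction error for group $g$ from a weighted regression, with an intercept, of the comparison groups' means of $Y_t-Y_{g-1}$ on linear combinations of their pre-treatment mean changes. By their Theorem 2, replacing the weighting matrix by its limit leaves the influence function unchanged. Subtracting the never-treated means from every group does not change the prediction error. So, to first order, the estimator is a smooth function $h^{CT}(\widehat\bD)$.

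By Proposition \ref{prop:rank}(2), Condition CT$(g,t)$ holds for the $R$-factor models behind every distribution in $\mathcal P$. Hence $h^{CT}$ and $h$ both equal $ATT(g,t)$ on the zeros of $\rho$ near $\bD$. Since $J$ has full row rank, their gradients differ by a linear combination of the rows of $J$. The influence function of $h^{CT}(\widehat\bD)$ is therefore $\xi+\gamma'J\psi$ for some $\gamma$. The two terms are orthogonal, so its variance is at least $\E[\xi^2]$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:robust}}]
(i) It suffices to show that the ellipsoid in the definition of $\widehat\Theta$ covers $\bD$. Any sequence in $\mathcal Q$ has a subsequence along which the probabilities of the support points of $(G,Z)$, and the conditional means and covariances of the outcomes, converge. The matrix $\Sigma$ is continuous in these quantities, and its limit is positive definite by Lemma \ref{lem:smooth}. The fourth moment bound gives Lyapunov's central limit theorem for the underlying sample means, as well as $\widehat\Sigma-\Sigma\to_p0$. By the delta method, the quadratic form evaluated at $\bD^*=\bD$ converges to the chi-squared distribution along the subsequence. This proves the uniform statement.

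(ii) We prove a deterministic bound. Let $\bM$ have rank at most $r$ and entries bounded by $B$, and let it be within $\delta$ of $\bD$ in the untreated entries. We claim that, for small $\delta$, $\bM$ is within $O(\delta)$ of a matrix of rank at most $r$ that equals $\bD$ in the untreated entries. All constants depend only on $\bD$ and $B$.

Put $\bM^{(1)}=\bM$, and let $\bD^{(j)}$ be the population residual at the start of stage $j$. Suppose that $\bM^{(j)}=O(1)$ in all entries and that $\bM^{(j)}=\bD^{(j)}+O(\delta)$ in the untreated entries. Its entry $(a_j,b_j)$ is then bounded away from zero. Let $u_j$ be column $b_j$ of $\bM^{(j)}$, let $v_j'$ be row $a_j$ divided by that entry, and set $\bM^{(j+1)}=\bM^{(j)}-u_jv_j'$. Both vectors are $O(1)$. Moreover, $u_j$ is within $O(\delta)$ of $\ell_{aj}$ in the rows with $g(a)>b_j$, and $v_j$ is within $O(\delta)$ of $f_{tj}$ for $t<d_j$. Replace these coordinates by their exact values to obtain $u_j^*$ and $v_j^*$. Then $u_jv_j'=u_j^*v_j^{*\prime}+O(\delta)$. By Lemma \ref{lem:facts}(c), $u_j^*v_j^{*\prime}$ equals $\ell_{aj}f_{tj}$ in the untreated entries. So the induction hypothesis holds for $j+1$.

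Each of these Gaussian elimination steps lowers the rank by one, so $\bM^{(r+1)}=0$. Hence $\bM=\sum_{j\le r}u_j^*v_j^{*\prime}+O(\delta)$, and the sum equals $\bD$ in the untreated entries. This proves the claim. Every $\bD^*$ in the ellipsoid is within $O_p(n^{-1/2})$ of $\bD$, uniformly over the ellipsoid. The claim and Lemma \ref{lem:reduction} now give (ii).
\end{proof}

\section{Additional Details about Rank Conditions}\label{app:rank}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:rank}}]
(1) Lemma \ref{lem:rotation} gives $r\le R$. Deleting a hidden factor leaves a representation of order $R-1$, so in that case $r<R$. Conversely, let $r<R$. By Lemma \ref{lem:rotation}, after a rotation the last $R-r$ coordinates satisfy $\tilde L_g'\tilde F_t=0$ in the untreated cells. If every $\tilde F_t$ is zero, these coordinates are hidden. Otherwise let $b$ be the first period with $v=\tilde F_b\ne0$, and put $u=v/\|v\|^2$. Rotate by the matrix $Q$ built from $u$ and $v$ in the proof of Lemma \ref{lem:rotation}. The first resulting coordinate has $u'\tilde F_t=0$ for $t<b$ and $v'\tilde L_g=0$ for $g>b$. Every untreated cell has $t<b$ or $g>b$, so this factor is hidden.

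(2) Consider the block of cells $(g',s)$ with $g'>t$ and $s<g$, all of which are untreated. Allowing for covariates, define its rank as the dimension of the span of the columns $(D_{g's})_{g'>t}$. We show that
\begin{align}\label{eq:block}
\text{rank of the block}=|\{j:b_j<g,\ t<d_j\}|\le r\le R.
\end{align}
By Lemma \ref{lem:facts}, the block equals $\sum_j\ell_{g'j}f_{sj}$, and only the indices counted in \eqref{eq:block} contribute. For these indices, the vectors $(f_{sj})_{s<g}$ are linearly independent. To see this, take the smallest $j$ with a nonzero coefficient in a linear combination and evaluate at $s=b_j$. The vectors $(\ell_{g'j})_{g'>t}$ are independent by the same argument, applying $\varphi_j$ at $g'=d_j$ and using Lemma \ref{lem:facts}(b). This proves \eqref{eq:block}. With no covariates, the block is $(L_{g'}'F_s)$, which has rank $R$ if and only if Condition CT$(g,t)$ holds.
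\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:cell}}]
Apply Theorem \ref{thm:main}(ii) with all weight on $(g,t)$, and fix $j$. Condition \eqref{W1} rules out the case $g\le b_j$ and $t\ge d_j$. If $g\le b_j$ and $t<d_j$, the only requirement is \eqref{W2}, which reads $f_{tj}=0$. If $g>b_j$ and $t\ge d_j$, it is \eqref{W3}, which reads $\bar\ell_{gj}=0$. If $g>b_j$ and $t<d_j$, there is no requirement.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:dimension}}]
(i) By Proposition \ref{prop:rank}, $R=r$ and every birth precedes every death. With no covariates, the deaths are finite, and Lemma \ref{lem:facts}(b) says that $\ell_{d_jj}\ne0$ and $\ell_{d_jm}=0$ for $m>j$. In particular, the deaths are distinct.

Let $S_1$, $S_2$, and $S_3$ be the unions over $j$ of the three sets in the definition of $S$. They are disjoint because births precede deaths. Condition \eqref{W1} has one distinct equation for each cell of $S_1$, \eqref{W2} has one for each cell of $S_2$, and \eqref{W3} has one for each cell of $S_3$. Given the weights outside $S$, we thus have a square linear system for the weights on $S$. It suffices to show that a solution supported on $S$ is zero.

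Condition \eqref{W1} makes such a solution zero on $S_1$. For each $g$, \eqref{W2} then reads $\sum_{m:b_m\ge g}w_{gb_m}f_{b_mj}=0$ for all $j$ with $b_j\ge g$. This system is triangular with unit diagonal by Lemma \ref{lem:facts}(a), so the solution is zero on $S_2$. For each $t$, \eqref{W3} reads $\sum_{m:d_m\le t}w_{d_mt}\ell_{d_mj}=0$ for all $j$ with $d_j\le t$. This system is triangular with nonzero diagonal, so the solution is zero on $S_3$.

(ii) For $j\le R$, let $\mu_j$ be the minor of $D$ with rows $T,T-1,\ldots,T+1-j$ and columns $2,\ldots,j+1$, and let $\mu_0=1$. Since $T\ge2R+2$, these minors involve only untreated cells. Each is a nonzero polynomial in $(L,F)$, as one sees by taking $L_{T+1-m}$ and $F_{m+1}$ equal to the $m$th unit vector for $m\le R$. So all of them are nonzero for almost every parameter value.

We show by induction that $(b_j,d_j)=(j+1,T+1-j)$ in that case. If this holds before step $j$, then $D^{(j)}$ vanishes in the periods up to $j$ and in the groups after $T+1-j$. On the cells in $\mu_j$, the earlier steps are ordinary Gaussian elimination, so $D^{(j)}_{T+1-j,\,j+1}=\mu_j/\mu_{j-1}\ne0$. This completes the induction. Since $r\le R$, we have $r=R$.

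By Proposition \ref{prop:rank}, Condition CT$(g,t)$ now holds exactly when $R+2\le g\le t\le T-R$. There are $(T-2R-1)(T-2R)/2\ge1$ such cells out of $T(T-1)/2$, which leaves $R(2T-2R-1)$. Finally, $S_1=\{(g,t):g\le R+1,\ t\ge T+1-R\}$ has $R^2$ cells, and $|S_2|=|S_3|=R(R+1)/2$. Hence $|S|=R(2R+1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:covariates}}]
The map \eqref{eq:L} from conditional mean loadings to $(L_g)_{g\in\G}\in\prod_gH_g^R$ is linear and onto. It therefore suffices to prove the claim for almost every $(L,F)$. The space $\bigoplus_{g'>t}H_{g'}$ has dimension $\nu=q|\{g'\in\G:g'>t\}|-k$. In coordinates, the block in \eqref{eq:block} is the product of a $\nu\times R$ matrix and an $R\times(g-2)$ matrix, both with unrestricted entries.

If $g-2\ge R$ and $\nu\ge R$, the block has rank $R$ almost everywhere. By \eqref{eq:block}, $r=R$ and every $j$ satisfies (a) in Corollary \ref{cor:cell}. So $ATT(g,t)$ is identified.

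If $g-2<R$, then almost everywhere $F_t$ lies outside the span of $F_2,\ldots,F_{g-1}$. Choose $v$ orthogonal to that span with $v'F_t\ne0$, and add a multiple of $v$ to $L_g$. If $\nu<R$, the vectors $L_{g'}(z)$ with $g'>t$ span a space of dimension at most $\nu$, and almost everywhere $\bar L_g$ lies outside it. Choose $v$ orthogonal to that space with $\bar L_g'v\ne0$, and add a multiple of $v$ to $F_t$. In either case the untreated cells are unchanged, while $\bar L_g'F_t$ takes every real value. By Lemma \ref{lem:reduction}, $ATT(g,t)$ is not identified.
\end{proof}

\end{document}
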